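# THE NUMBER OF SIMULTANEOUS INCLUSIONS NEEDED FOR THE MULTIPLIER RULE IN PLANAR TWO-PHASE DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplier rule of Amstutz and Ciligot-Travain concerns designs that cannot be improved by moving the interface and nucleating any finite number of small inclusions. We study what remains of it when this number is at most $m$. The setting is area minimization under compliance constraints in planar two-phase conduction, with circular inclusions and a constraint qualification. If the active loads span a space of dimension at most $n$, $n\ge2$, the least $m$ that guarantees a Lagrange multiplier lies between $\binom n2$ and $\binom n2+2$. For any compact family of loads, the rule holds up to an error $O(e^{-c\sqrt m})$ on interior compact sets near which the interface is analytic. This rate is sharp when the set of admissible centers may be prescribed. It is sharp up to a factor $\sqrt{\log m}$ in the exponent when all centers are admissible. The lower bounds are obtained for a two-layer rectangle with pure Neumann conditions and any contrast.

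**Key words.** topology optimization, topological derivative, Lagrange multiplier, multiple loads, Helly number, Hermitian sum of squares

**AMS subject classifications.** 49K20, 49Q10, 52A35, 30E10

## 1. Introduction.

The topological derivative measures the effect of one small inclusion on a shape functional [9, 12]. Without constraints, its sign gives a necessary optimality condition, which can be combined with the one supplied by the shape derivative [13]. Constraints change the picture, because several inclusions may improve a design together although none does so alone. Amstutz and Ciligot-Travain [2] proved the existence of a Lagrange multiplier under a cone constraint by allowing arbitrarily many simultaneous inclusions, which makes the set of first order variations convex. They observed that one inclusion suffices for a volume constraint [2, Remark 1]. Such multipliers underlie augmented Lagrangian methods [1, 4], and expansions with several inclusions have recently been carried to second order [15]. However, we know of no result showing how many inclusions the multiplier rule requires in a design problem with several constraints.

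We address this question for the multiple load problem of [2, section 5], in which the area of the better of two planar conductors is minimized under compliance bounds. Call a design *$m$-optimal* if it is optimal along every perturbation made of an interface motion and at most $m$ small discs. Under a constraint qualification we obtain the following results.

- If the active loads span a space of dimension at most $n$, then every $(\binom n2+2)$-optimal design has a multiplier (Theorem 3.2). For $n\geq2$ there are $(\binom n2-1)$-optimal designs with such loads and no multiplier (Theorem 5.2).
- Whatever the number of loads, an $m$-optimal design satisfies the shape condition exactly and the topological condition up to $Ce^{-c\sqrt m}$, on any interior compact set near which the interface is analytic (Theorem 3.3).
- With a fixed geometry, uniformly bounded loads and a uniform qualification constant, this error can be at least $e^{-C\sqrt m}$ for a suitable set of admissible centers. It can be at least $e^{-C\sqrt{m\log m}}$ when every point off the interface is admissible (Theorem 6.4).

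The upper bounds hold for the mixed boundary conditions of [2] and for pure Neumann conditions. The examples use pure Neumann conditions.

The upper bounds combine [2] with the theorems of Helly and Carathéodory. Most of the work goes into the examples. Their closest relatives are lower bounds for the number of nodes of a positive quadrature formula, which rest on nonnegative polynomials with many zeros [5, 11]. Those constructions do not apply directly. Up to an additive constant, our topological derivatives are sums of squared moduli of holomorphic functions, and the loads must also satisfy an overdetermined condition on the interface. Moreover, the designs must be $m$-optimal and not merely stationary, which calls for a second order estimate.

Section 2 fixes the setting, and section 3 contains the upper bounds. Section 4 introduces the two-layer design on which the examples of sections 5 and 6 are built.

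## 2. Optimality with a limited number of inclusions.

### 2.1. Problem statement.

Let $D\subset\mathbb R^2\simeq\mathbb C$ be a bounded Lipschitz domain and let $\Gamma_D\subset\partial D$. We consider two cases:

- $\Gamma_D$ has positive length and $\mathcal V=\{v\in H^1(D): v_{|\Gamma_D}=0\}$;
- $\Gamma_D=\emptyset$ and $\mathcal V=H^1(D)/\mathbb R$.

A *load* is an element of the dual $\mathcal U$ of the space of traces of $\mathcal V$. The conductivities $\alpha^+>\alpha^->0$ are scaled so that $\alpha^+-\alpha^-=1$, and we put $\kappa=1/(\alpha^++\alpha^-)\in(0,1)$.

For an open set $\Omega\subset D$, let $\alpha_\Omega$ equal $\alpha^+$ in $\Omega$ and $\alpha^-$ elsewhere. The compliance is

$$\mathcal C(\Omega,\varphi)=\max_{v\in\mathcal V}\Big\{2\langle\varphi,v\rangle-\int_D\alpha_\Omega|\nabla v|^2\Big\},\tag{2.1}$$

and the maximizer $u$ is the state. Given a compact set $\mathcal F\subset\mathcal U$ and a continuous function $M$ on $\mathcal F$, the problem is

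$$\text{minimize }|\Omega|\quad\text{subject to}\quad\mathcal C(\Omega,\varphi)\le M(\varphi)\quad\forall\varphi\in\mathcal F .$$

### 2.2. Perturbations.

Fix a feasible design $\Omega$ whose interface $\Gamma=\partial\Omega\cap D$ is of class $C^{1,1}$, with outward normal $\nu$. Fix also an open set $\tilde D\subset\subset D$ such that $\Gamma_0=\Gamma\cap\tilde D\neq\emptyset$, and a set $\mathcal T\subset D\setminus\Gamma$ of admissible centers.

A perturbation with $k\ge0$ inclusions consists of a $C^{1,1}$ vector field $V$ supported in $\tilde D$, distinct points $z_1,\dots,z_k\in\mathcal T$, and weights $\beta_1,\dots,\beta_k>0$. The design $\Omega_t$ is obtained from $(I+tV)(\Omega)$ by switching the phase in the discs of center $z_i$ and area $t\beta_i$.

We say that $\Omega$ is *$m$-optimal* if, for every perturbation with at most $m$ inclusions and all sufficiently small $t>0$, the feasibility of $\Omega_t$ implies $|\Omega_t|\ge|\Omega|$. The optimality assumed in [2] is $m$-optimality for all $m$.

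### 2.3. Sensitivities and multipliers.

Let $s=1$ in $\Omega$ and $s=-1$ in $D\setminus\overline\Omega$. The gradient of the state is continuous up to $\Gamma$ from either side. With $\partial_\Gamma$ the tangential derivative, set

$$g_S(\varphi)=|\partial_\Gamma u|^2+\frac{|\alpha_\Omega\partial_\nu u|^2}{\alpha^+\alpha^-}\ \text{ on }\Gamma,\qquad g_T(\varphi)=2\kappa\alpha_\Omega|\nabla u|^2\ \text{ in }D\setminus\Gamma .$$

At each point these are continuous quadratic forms in $\varphi$. By [2, section 5.2],

$$|\Omega_t|=|\Omega|+t\Big(\int_\Gamma V\cdot\nu-\sum_i\beta_is(z_i)\Big)+o(t),\tag{2.2}$$

$$\mathcal C(\Omega_t,\varphi)=\mathcal C(\Omega,\varphi)-t\Big(\int_\Gamma g_S(\varphi)V\cdot\nu-\sum_i\beta_is(z_i)g_T(\varphi)(z_i)\Big)+o(t),\tag{2.3}$$

uniformly for bounded $\varphi$. In [2] the set $\Gamma_D$ has positive length. This serves only to make the energy coercive on $\mathcal V$, so the expansions also hold when $\Gamma_D=\emptyset$ (see also Remark 1).

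Let $\mathcal A=\{\varphi\in\mathcal F:\mathcal C(\Omega,\varphi)=M(\varphi)\}$ be the set of active loads. Our constraint qualification is that, for some $\sigma>0$,

$$\int_{\Gamma_0}g_S(\varphi)\ge\sigma\qquad\forall\varphi\in\mathcal A.\tag{CQ}$$

It implies the qualification of [2]: take $V\cdot\nu\ge0$ on $\Gamma$, with strict inequality on a large enough compact part of $\Gamma_0$.

For a positive Radon measure $\mu$ on $\mathcal A$, write $g_S(\mu)=\int g_S(\varphi)\,d\mu$, define $g_T(\mu)$ likewise, and put

$$\mathcal M=\{\mu: g_S(\mu)=1\text{ on }\Gamma_0\},\qquad T_\mu=s\,(g_T(\mu)-1).$$

Under (CQ) the elements of $\mathcal M$ have mass at most $|\Gamma_0|/\sigma$, so the convex set $\mathcal M$ is weak-$*$ compact. A *Lagrange multiplier* is a measure $\mu\in\mathcal M$ with $T_\mu\ge0$ on $\mathcal T$. The *defect* on a set $\mathcal K$ that meets $\mathcal T$ is

$$\delta(\mathcal K)=\inf_{\mu\in\mathcal M}\ \sup_{z\in\mathcal T\cap\mathcal K}\max(0,-T_\mu(z)).$$

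THEOREM 2.1 (see [2, Theorem 3.2 and section 5.3]). *If* (CQ) *holds and $\Omega$ is $m$-optimal for every $m$, then a Lagrange multiplier exists.*

The set $\mathcal T$ is arbitrary in this theorem. Replacing it by a finite subset gives the following.

COROLLARY 2.2. *Assume that* (CQ) *holds and $\Omega$ is $m$-optimal. For every $Z\subset\mathcal T$ with at most $m$ points there is $\mu\in\mathcal M$ with $T_\mu\ge0$ on $Z$.*

## 3. Upper bounds.

### 3.1. Finite dimensional spaces of loads.

LEMMA 3.1. *Let $L$ be an $n$-dimensional real vector space of continuous complex functions on an arc. Assume that no nonzero element of $L$ vanishes on a subarc. Then the quadratic forms $Q_x(q)=|q(x)|^2$ on $L$ span a space $U$ of dimension at least $n-1$.*

*Proof.* The claim is clear for $n\le2$. Let $n\ge3$ and argue by induction. Choose $x_0$ at which the rank of $Q_x$ is maximal, and let $L'=\{q\in L:q(x_0)=0\}$. Then $1\le n-2\le\dim L'<n$.

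A nonzero element of $L'$ is nonzero along some sequence $x_j\to x_0$. For large $j$, the form $Q_{x_j}$ therefore has the same rank as $Q_{x_0}$ without being proportional to it. Fix a basis of $L$, and let $\hat Q_x$ be the multiple of $Q_x$ with trace one. Let $Q'$ be a limit point of

$$(\hat Q_{x_j}-\hat Q_{x_0})/\|\hat Q_{x_j}-\hat Q_{x_0}\|.$$

It is a nonzero trace-free element of $U$. It is also tangent at $\hat Q_{x_0}$ to the manifold of forms of that rank, and hence vanishes on $L'=\ker Q_{x_0}$.

Restriction to $L'$ thus annihilates the independent elements $Q_{x_0}$ and $Q'$ of $U$. By induction, $\dim U\ge2+(\dim L'-1)\ge n-1$. ∎

THEOREM 3.2. *Assume* (CQ). *A Lagrange multiplier exists in each of the following cases:*

(a) *$\mathcal A$ spans a space of dimension at most $n$, and $\Omega$ is $(\binom n2+2)$-optimal;*

(b) *$\mathcal A$ has at most $k$ elements, and $\Omega$ is $k$-optimal.*

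*Proof.* (a) We may assume that the span $L$ of $\mathcal A$ has dimension $n$. On $\Gamma$ we have $g_S(\varphi)=|q|^2$, where

$$q=\partial_\Gamma u+\mathrm i\,\alpha_\Omega\partial_\nu u/\sqrt{\alpha^+\alpha^-}.$$

If $q$ vanishes on an arc, the holomorphic function $u_x-\mathrm iu_y$ has zero boundary values on both sides of that arc. It then vanishes in the adjacent components of $D\setminus\Gamma$. The transmission conditions propagate this through the connected set $D$, so $\varphi=0$. Hence Lemma 3.1 applies on an arc of $\Gamma_0$.

The functions $g_S(\mu)$ and $g_T(\mu)$ depend linearly on the second moment $S_\mu=\int\varphi\otimes\varphi\,d\mu$, which is a symmetric tensor over $L$. By Lemma 3.1, the tensors $S_\mu$ with $\mu\in\mathcal M$ lie in an affine space of dimension at most

$$\binom{n+1}2-(n-1)=\binom n2+1 .$$

The sets $\{S_\mu:\mu\in\mathcal M,\ T_\mu(z)\ge0\}$, $z\in\mathcal T$, are compact and convex. Any $\binom n2+2$ of them intersect, by Corollary 2.2. By Helly's theorem they all do.

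(b) Now $\mathcal M$ itself has affine dimension at most $k-1$, and Helly's theorem applies in the same way. ∎

### 3.2. Arbitrary families of loads.

THEOREM 3.3. *Let $\mathcal K\subset D$ be compact, and let $\Gamma$ be real analytic near $\Gamma\cap\mathcal K$. There are $c,C>0$, depending only on $D,\Gamma_D,\Omega,\tilde D,\mathcal K,\alpha^\pm$, with the following property. If $\mathcal T$ meets $\mathcal K$, if* (CQ) *holds, if $\|\varphi\|_{\mathcal U}\le\Lambda$ on $\mathcal A$, and if $\Omega$ is $m$-optimal with $m\geq1$, then*

$$\delta(\mathcal K)\le C\Lambda^2\sigma^{-1}e^{-c\sqrt m}.$$

*Proof.* Near a point of $\Gamma\cap\mathcal K$, straighten $\Gamma$ by a conformal map, which preserves the transmission conditions. Let $u^\pm$ be the state on the two sides. The functions

$$u^+(z)-u^-(\bar z)\qquad\text{and}\qquad\alpha^+u^+(z)+\alpha^-u^-(\bar z)$$

extend harmonically by odd and even reflection, respectively. So $u^\pm$ extend to a fixed neighborhood, with energy at most $C\|\varphi\|^2$.

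We can therefore partition $\mathcal K\setminus\Gamma$ into finitely many cells, independent of $\varphi$, as follows. Each cell lies in one phase and in a disc. On the cell, $u_x-\mathrm iu_y$ agrees with a function that is holomorphic and bounded by $C\|\varphi\|$ in the concentric disc of twice the radius.

For $d\geq1$, let $X_d$ be the space of real functions that are polynomials of degree at most $2d$ on each cell. Then $\dim X_d\le C_0d^2$. By Taylor's formula and the bound on the mass of $\mu$, every $T_\mu$ with $\mu\in\mathcal M$ is within $\epsilon=C\Lambda^2\sigma^{-1}2^{-d}$ of an element of $X_d$, uniformly on $\mathcal K\setminus\Gamma$.

Suppose that $m\ge C_0$ and take $d=\lfloor\sqrt{m/C_0}\rfloor$. Let $\beta$ be a finitely supported probability measure on $\mathcal T\cap\mathcal K$. Since $X_d$ contains the constants, Carathéodory's theorem gives a probability measure $\beta'$, carried by at most $m$ of the same points, that agrees with $\beta$ on $X_d$. Corollary 2.2 gives $\mu\in\mathcal M$ with $\int T_\mu\,d\beta'\ge0$, and then $\int T_\mu\,d\beta\ge-2\epsilon$.

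The last integral is affine in each measure, and continuous in $\mu$ on the compact convex set $\mathcal M$. By the minimax theorem [7], one $\mu$ serves for all $\beta$. Thus $\delta(\mathcal K)\le2\epsilon$.

If $m<C_0$, use that $\mathcal M\ne\emptyset$, that $|T_\mu|\le1+C\Lambda^2/\sigma$ on $\mathcal K\setminus\Gamma$, and that $\sigma\le C\Lambda^2$. ∎

## 4. A two-layer design.

From now on $z=x+\mathrm iy$ and

$$D=(0,\pi)\times(-1,4),\qquad\Omega=(0,\pi)\times(0,4),\qquad\Gamma_D=\emptyset,\qquad M=\mathcal C(\Omega,\cdot).$$

All loads are thus active. The contrast and the set $\tilde D$ are arbitrary. We put

$$R=[0,\pi]\times[-4,4],\qquad R_0=[0,\pi]\times[-1,1].$$

### 4.1. Explicit states.

Define $a>b>0$ by $a^2+b^2=1$ and $2ab=\kappa$, so that $(a\pm b)^2=2\kappa\alpha^\pm$. For $q$ holomorphic near $R$, let $q^*(z)=\overline{q(\bar z)}$. We call $q$ *real* if $q^*=q$.

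Given $q$, define $u$ in each layer by

$$u_x-\mathrm iu_y=\frac{aq\pm bq^*}{a\pm b}\qquad\text{for }\pm y>0 .$$

On both sides of $\Gamma$ we find $u_x=\operatorname{Re}q$ and $\alpha_\Omega u_y=-\sqrt{\alpha^+\alpha^-}\operatorname{Im}q$. After an additive constant is adjusted, $u$ is therefore the state of the load $\varphi_q$ given by its flux through $\partial D$. The map $q\mapsto\varphi_q$ is $\mathbb R$-linear, $\|\varphi_q\|_{\mathcal U}\le C\max_R|q|$, and

$$g_S(\varphi_q)=|q|^2,\qquad g_T(\varphi_q)=|aq\pm bq^*|^2\quad\text{for }\pm y>0.\tag{4.1}$$

In particular, if $q=e^{\mathrm i\psi}$ with $\psi$ a real holomorphic function, then $g_S=1$ and $g_T=G^\pm(\psi)$, where

$$G^\pm(\psi)=|ae^{\mathrm i\psi}\pm be^{-\mathrm i\psi}|^2=a^2e^{-2\operatorname{Im}\psi}+b^2e^{2\operatorname{Im}\psi}\pm\kappa\cos(2\operatorname{Re}\psi).\tag{4.2}$$

### 4.2. Stability of the interface.

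The next lemma is a coercivity estimate of the $H^{1/2}$ type familiar in shape optimization [3]. We prove it directly.

LEMMA 4.1. *There is $\epsilon_0>0$, depending only on $\alpha^\pm$, with the following property. Let $q_0,\dots,q_r$ be holomorphic near $R$, with*

$$\sum_{j\ge0}|q_j|^2=1\ \text{ on }\Gamma,\qquad|q_0-1|^2+\sum_{j\ge1}|q_j|^2\le\epsilon_0^2\ \text{ on }R_0.\tag{4.3}$$

*Put $\mathcal L=|\cdot|+\sum_j\mathcal C(\cdot,\varphi_{q_j})$. For every perturbation without inclusions, $\mathcal L(\Omega_t)\ge\mathcal L(\Omega)$ for small $t$.*

*Proof.* For small $t$ we have $\Omega_t=D\cap\{y>h(x)\}$, where $h=\sum_{k\ge1}h_k\sin kx$ has compact support in $(0,\pi)$ and $\|h\|_{C^{1,1}}=O(t)$. On $R_0$ define

$$H=\sum_kh_k\sin kx\,\frac{\sinh k(1-|y|)}{\sinh k},\qquad w=\sum_kh_k\cos kx\,\frac{\cosh k(1-|y|)}{\sinh k}.$$

For $y>1$, let $H=0$ and $w(x,y)=w(x,1)$. Put $E=\int_D|\nabla H|^2=\pi\sum kh_k^2\coth k$.

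Since $\nabla w=\pm(H_y,-H_x)$ for $0<\pm y<1$, we have

$$\int_D\alpha_\Omega(H_yw_x-H_xw_y)=\frac E2,\qquad\int_D|\nabla w|^2\le CE.\tag{4.4}$$

Moreover, $\|\nabla H\|_\infty\le C\sum k|h_k|\le C\|h''\|_{L^2}\le1/2$ for small $t$. So $\Phi(x,y)=(x,y+H)$ is a bi-Lipschitz map of $D$ that fixes $\partial D$ pointwise and sends $\Omega$ to $\Omega_t$.

Testing (2.1) with $v\circ\Phi^{-1}$ gives

$$\mathcal C(\Omega_t,\varphi)\ge2\langle\varphi,v\rangle-\int_D\alpha_\Omega|\nabla v|^2-\mathcal B(v,v)-\int_D\alpha_\Omega\frac{|\nabla H|^2}{1+H_y}v_y^2,\tag{4.5}$$

where $\mathcal B$ is the symmetric bilinear form with

$$\mathcal B(v,v)=\int_D\alpha_\Omega\big[H_y(v_x^2-v_y^2)-2H_xv_xv_y\big].$$

For a state $u$, the field $(-2u_xu_y,\,u_x^2-u_y^2)$ is divergence free in each layer. Integration by parts gives $\mathcal B(u,u)=-\int_\Gamma h\,g_S(\varphi)$. Let $u_j$ be the state of $\varphi_{q_j}$. By (4.3),

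$$\sum_j\mathcal B(u_j,u_j)=-\int_\Gamma h=|\Omega_t|-|\Omega|.$$

Use (4.5) with $v=u_j$ for $j\ge1$, and with $v=u_0-\epsilon_0w$ for $j=0$. In the latter case the first two terms on the right add up to $\mathcal C(\Omega,\varphi_{q_0})-\epsilon_0^2\int\alpha_\Omega|\nabla w|^2$.

On $R_0$ we have $|\nabla u_0-(1,0)|^2+\sum_{j\ge1}|\nabla u_j|^2\le C\epsilon_0^2$. Together with (4.4), this gives $2\mathcal B(u_0,w)\ge(1-C\epsilon_0)E$ and $|\mathcal B(w,w)|\le CE$. It also bounds the sum over $j$ of the last integrals in (4.5) by $C\epsilon_0^2E$. Hence

$$\mathcal L(\Omega_t)-\mathcal L(\Omega)\ge(\epsilon_0-C\epsilon_0^2)E,$$

which is nonnegative for small $\epsilon_0$. ∎

LEMMA 4.2. *Let $\mathcal F$ be a finite set of loads of the form $\varphi_q$. Assume that*

(i) *some positive measure on $\mathcal F$ has second moment $\sum_j\varphi_{q_j}\otimes\varphi_{q_j}$, where the $q_j$ satisfy* (4.3);

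(ii) *for every $Z\subset\mathcal T$ with at most $m$ points there is $\mu\in\mathcal M$ with $T_\mu>0$ on $Z$.*

*Then $\Omega$ is $m$-optimal.*

*Proof.* Put $\mathcal L_\mu=|\cdot|+\int\mathcal C(\cdot,\varphi)\,d\mu$. If $\Omega_t$ is feasible, then

$$|\Omega_t|-|\Omega|\ge\mathcal L_\mu(\Omega_t)-\mathcal L_\mu(\Omega)$$

for every $\mu\ge0$. Without inclusions, take $\mu$ from (i). Since the compliance is quadratic in the load, Lemma 4.1 applies. With inclusions at the points of $Z\neq\emptyset$, take $\mu$ from (ii). By (2.2) and (2.3), the right side is $t\sum\beta_iT_\mu(z_i)+o(t)$, which is positive for small $t$. ∎

*Remark* 1. This proof uses only the inequality $\ge$ in (2.3), which can be checked directly. Take $H=h(x)\chi_0(y)$, and test (2.1) with $v\circ\Phi^{-1}$, where

$$v=u+\kappa\sum_i\chi_i\,s(z_i)\,\nabla u(z_i)\cdot(z-z_i)\,\min\Big(1,\frac{t\beta_i}{\pi|z-z_i|^2}\Big).$$

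Here $\chi_0$ and the $\chi_i$ are fixed cutoff functions with disjoint supports, equal to one near $\Gamma$ and near $z_i$, respectively.

## 5. First example.

We show that Theorem 3.2(a) is sharp up to an additive constant of two, and that Theorem 3.2(b) is sharp. The starting point is a single load for which the topological condition is tight at many points.

LEMMA 5.1. *For every $N\ge1$ there are real entire functions $\psi_0$, arbitrarily small on $R_0$, with the following properties:*

- *$G^+(\psi_0)\ge1$ on $\overline\Omega$, with equality exactly on a finite subset $Z_0$ of the side $y=4$;*
- *at each point of $\psi_0(Z_0)$, the differential $dG^+$ and both numbers $ae^{\mathrm i\psi}\pm be^{-\mathrm i\psi}$ are nonzero;*
- *$\psi_0$ takes a common value at $N$ distinct points $z_1,\dots,z_N$ of $Z_0$.*

*Proof.* For an even integer $K\ge2N$, the function $f(z)=\sin(Kz)/\sinh(4K)$ maps $\overline\Omega$ onto the filled ellipse $\mathcal E$ with semiaxes $\coth4K$ and $1$. Each point of $\partial\mathcal E$ has finitely many preimages in $\overline\Omega$. There are at least $N$ of them, all on the side $y=4$.

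Since $G^+(0)=1+\kappa$ and $G^+(\pi/4)=1$, there is a least $\lambda\in(0,\pi/4]$ with $\min_{\lambda\mathcal E}G^+=1$. The function $\log G^+$ is harmonic near $\lambda\mathcal E$, nonnegative on $\lambda\mathcal E$, and positive at $0$. By the maximum principle its zeros in $\lambda\mathcal E$ form a proper subset of the boundary, which is finite by analyticity.

By Hopf's lemma, $dG^+\neq0$ at these zeros. So neither $ae^{\mathrm i\psi}+be^{-\mathrm i\psi}$ nor its derivative vanishes there. Take $\psi_0=\lambda f$. On $R_0$ we have $|\psi_0|\le\cosh K/\sinh4K$, which is small for large $K$. ∎

THEOREM 5.2. *In the setting of section* 4, *let $\mathcal T=D\setminus\Gamma$.*

(a) *For every $n\ge2$ there is a finite set $\mathcal F$, spanning a space of dimension at most $n$, for which* (CQ) *holds, $\Omega$ is $(\binom n2-1)$-optimal, and no Lagrange multiplier exists.*

(b) *For every $k\ge1$ there is a set $\mathcal F$ of $k$ loads for which* (CQ) *holds, $\Omega$ is $(k-1)$-optimal, and no Lagrange multiplier exists.*

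*Proof.* We shall use that a real polynomial can take arbitrary complex values at finitely many points of the open upper half-plane.

(a) Apply Lemma 5.1 with $N=\binom n2$. Choose $\psi_0$ so small on $R_0$ that $|e^{\mathrm i\psi_0}-1|\le\epsilon_0/2$ and $G^-(\psi_0)\le1-\kappa/2$ there.

*Step 1: variations that preserve the shape condition.* Let $\mathcal N$ be the space of real symmetric matrices $(S_{jk})_{0\le j,k<n}$ such that the polynomial $\sum S_{jk}X^j(-X)^k$ vanishes. For symmetric $S$ this polynomial is even and has degree at most $2n-2$. Hence $\dim\mathcal N\ge\binom{n+1}2-n=N$.

Put $A_j(\psi)=ae^{\mathrm i\psi}+(-1)^jbe^{-\mathrm i\psi}$ and

$$\ell(S;\psi,\zeta)=\sum_{j,k}S_{jk}A_j(\psi)\overline{A_k(\psi)}\,\zeta^j\bar\zeta^k\in\mathbb R .$$

At $\psi_*=\psi_0(z_1)$ all the $A_j$ are nonzero. So $\ell(S;\psi_*,\cdot)\equiv0$ only if $S=0$, and there are $\zeta_1,\dots,\zeta_N$ for which the forms $\ell(\cdot\,;\psi_*,\zeta_i)$ are independent on $\mathcal N$.

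For a small $\gamma>0$ we can then find $S_1,\dots,S_N\in\mathcal N$, of operator norm at most $1/2$, with

$$\ell(S_l;\psi_*,\zeta_i)=\gamma\big(1-(N+1)\delta_{il}\big).\tag{5.1}$$

Let $\omega$ be a real polynomial with $\mathrm i\omega(z_i)=\zeta_i$ for all $i$.

*Step 2: second moments.* Let $\psi_1$ be a real polynomial, to be chosen below. For small $\epsilon>0$ and $\xi\in\mathbb R^n$, set

$$\psi=\psi_0+\epsilon\psi_1,\qquad\Pi=1+\epsilon\sum_{j=1}^{n-1}\omega^{2j},\qquad q_\xi=\Pi^{-1/2}e^{\mathrm i\psi}\sum_{j=0}^{n-1}\xi_j(\mathrm i\omega)^j .$$

The matrices $\Sigma_l=\operatorname{diag}(1,\epsilon,\dots,\epsilon)+\epsilon S_l$ are positive definite. Let $\mu_l$ be the image under $\xi\mapsto\varphi_{q_\xi}$ of a finitely supported measure with second moment $\Sigma_l$. It will be specified in Step 3.

By (4.1) and the definition of $\mathcal N$, we have $g_S(\mu_l)=1$ on $\Gamma$. Uniformly on $\overline\Omega$,

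$$g_T(\mu_l)=|\Pi|^{-1}\ell(\Sigma_l;\psi,\mathrm i\omega)=G^+(\psi_0)+\epsilon\Delta_l+O(\epsilon^2),$$

where

$$\Delta_l=dG^+(\psi_0)\psi_1+\Delta+\ell(S_l;\psi_0,\mathrm i\omega)$$

and $\Delta$ is a continuous function independent of $l$ and $\psi_1$. Choose $\psi_1$ so that $dG^+(\psi_0)\psi_1+\Delta$ vanishes at $z_1,\dots,z_N$, and so that every $\Delta_l$ is positive at the other points of $Z_0$.

Let $U_1,\dots,U_N$ be disjoint open neighborhoods of $z_1,\dots,z_N$. On the compact set $\overline\Omega\setminus U_l$ we have $G^+(\psi_0)\ge1$, and $\Delta_l>0$ wherever equality holds. In the lower layer, $g_T(\mu_l)=G^-(\psi_0)+O(\epsilon)$. Finally, $\sum_i\Delta_l(z_i)=-\gamma$ by (5.1). So, for small $\epsilon$,

$$T_{\mu_l}>0\ \text{ on }D\setminus(\Gamma\cup U_l),\qquad\frac1N\sum_ig_T(\mu_l)(z_i)<1.\tag{5.2}$$

*Step 3: the loads.* Fix $x_0\in\Gamma_0$, and let $\mathcal Q$ be the symmetric matrix of the quadratic form

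$$\xi\mapsto\frac1N\sum_ig_T(\varphi_{q_\xi})(z_i)-g_S(\varphi_{q_\xi})(x_0).$$

By (5.2), $\operatorname{tr}(\mathcal Q\Sigma_l)<0$. We use a rank-one decomposition in the spirit of [14]. Diagonalizing $\Sigma_l^{1/2}\mathcal Q\Sigma_l^{1/2}$ gives $\Sigma_l=\sum_jf_jf_j^T$, with $f_j^T\mathcal Qf_k=0$ for $j\ne k$.

The $2^n$ vectors $\xi=\sum\pm f_j$ all satisfy $\xi^T\mathcal Q\xi=\operatorname{tr}(\mathcal Q\Sigma_l)<0$, and the uniform probability measure on them has second moment $\Sigma_l$. This measure defines $\mu_l$. Let $\mathcal F$ be the union of the supports of the $\mu_l$.

Every $\varphi\in\mathcal F$ satisfies

$$0\le\frac1N\sum_ig_T(\varphi)(z_i)<g_S(\varphi)(x_0).$$

This gives (CQ). It also gives $\frac1N\sum_ig_T(\mu)(z_i)<1$ for every $\mu\in\mathcal M$. By continuity, $T_\mu<0$ at points of $\Omega$ near some $z_i$, so there is no multiplier.

Any $N-1$ points miss some $U_l$, so (5.2) gives condition (ii) of Lemma 4.2. As $\epsilon\to0$ we have $\Sigma_1^{1/2}\to\operatorname{diag}(1,0,\dots,0)$. For small $\epsilon$, the functions $q_\xi$ associated with the columns of $\Sigma_1^{1/2}$ therefore satisfy (4.3). Thus $\mu_1$ satisfies condition (i).

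(b) Take $\psi_0$ as above, with $N=k$. For $l=1,\dots,k$ choose a real polynomial $\psi_l$ such that $dG^+(\psi_0)\psi_l$ equals $-k$ at $z_l$ and $1$ on the rest of $Z_0$. Let $\mathcal F$ consist of the loads associated with $e^{\mathrm i(\psi_0+\epsilon\psi_l)}$.

Each of them has $g_S=1$, so (CQ) holds and $\mathcal M$ is the set of probability measures on $\mathcal F$. For small $\epsilon$, the Dirac masses satisfy (5.2) and condition (i) of Lemma 4.2. We conclude as before. ∎

## 6. Second example.

We now show that the rate in Theorem 3.3 cannot be improved. We first construct model polynomials, and then realize them as topological derivatives.

Let

$$B=[\pi/4,3\pi/4]\times[3,13/4],$$

and let $B'\subset\Omega$ be its closed $\frac14$-neighborhood. Put $\zeta=e^{4\mathrm i(z-3\mathrm i)}$ and $\rho=|\zeta|^2$. The image of $B$ under $\zeta$ contains the annulus $1/2\le\rho\le1$.

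### 6.1. Model polynomials.

In this section $n\ge4$ denotes a degree. We write $P\succeq P'$ if $P-P'$ is a finite sum of terms $|h|^2$, with $h$ in the span of $\zeta^{-1},1,\zeta,\dots,\zeta^{3n}$. By diagonalization, $3n+2$ terms always suffice.

We consider two choices of a function $P_0$ and an interval $J$.

*Case* (a):

$$P_0=\sum_{k=0}^n\rho^k+(n+1)2^n\operatorname{Re}\zeta^n,\qquad J=[1/2,1].$$

*Case* (b): with $\epsilon=\frac1{4(n+1)^2}$ and $Q=\rho-1+\epsilon|1+\zeta^n|^2$,

$$P_0=\frac{Q^2}\rho\sum_{k=0}^n(n+1-k)^2\rho^k,\qquad J=[1-2\epsilon,1-\epsilon].$$

In case (b), $P_0$ is nonnegative and vanishes along a rapidly oscillating curve. The idea that oscillation lets a curve control polynomials in two variables goes back to Diederich and Fornæss [6]. The point of the next lemma is that this $P_0$ is also a constant plus a nondegenerate sum of Hermitian squares.

LEMMA 6.1. *In both cases there is an entire function $\phi$, bounded by $e^{Cn}$ on $R$, such that*

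$$P_0-\operatorname{Re}\phi\succeq\sum_{k=0}^n\rho^k.$$

*For every $\rho_0\in J$, $P_0$ vanishes at the vertices of a regular $n$-gon inscribed in the circle $|\zeta|^2=\rho_0$.*

*Proof.* In case (a) take $\phi=(n+1)2^n\zeta^n$. On the given circle $P_0$ depends only on $\zeta^n$. It changes sign there because $|\phi|>n+1$.

In case (b), put $\gamma_k=(n+1-k)^2$, $W=\sum_{k=0}^n\gamma_k\rho^k$, and $X=\epsilon|1+\zeta^n|^2$. Then

$$Q^2W=(\rho-1)^2W+2X(\rho-1)W+X^2W .$$

The last term is $\succeq0$. The only negative coefficient of $(\rho-1)W$ is its constant term $-\gamma_0$, so

$$2X(\rho-1)W\succeq-2\gamma_0X=-\tfrac12|1+\zeta^n|^2\succeq-1-\rho^n .$$

Also,

$$(\rho-1)^2W=\gamma_0+(\gamma_1-2\gamma_0)\rho+2\sum_{k=2}^{n+1}\rho^k+\rho^{n+2}.$$

Adding these gives $Q^2W+2\gamma_0\rho\succeq\sum_{k=1}^{n+1}\rho^k$, and all the squares involved are squares of polynomials in $\zeta$. Division by $\rho$ proves the first claim with $\phi=-2\gamma_0$.

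On the given circle $Q$ depends only on $\zeta^n$, and $1\ge|\zeta|^n\ge1-n\epsilon\ge1/2$. Where $\zeta^n>0$ we have $Q\ge-2\epsilon+9\epsilon/4>0$. Where $\zeta^n<0$ we have $Q\le-\epsilon+\epsilon/4<0$. The second claim follows. ∎

Let $d=\lfloor n/4\rfloor$ in case (a) and $d=\lfloor n/(4\log n)\rfloor$ in case (b), with $n$ so large that $d\ge1$. Let $\mathcal P$ be the complex vector space of the functions

$$p=\sum_{0\le k\le n/2}\ \sum_{0\le l\le d}p_{kl}\,\zeta^k\rho^l,\qquad\text{with norm }\|p\|=\sum|p_{kl}| .$$

Then

$$\dim\mathcal P\ge\frac{n^2}8\ \text{ in case (a)},\qquad\dim\mathcal P\ge\frac{n^2}{8\log n}\ \text{ in case (b)}.\tag{6.1}$$

LEMMA 6.2. *There are an absolute constant $C$ and a finitely supported probability measure $\beta$ on $B\cap\{P_0=0\}$ such that every $p\in\mathcal P$ with $\|p\|=1$ satisfies*

$$\int|p|^2\,d\beta\ge e^{-Cn},\qquad\sum_{k=0}^n\rho^k\succeq|p|^2 .$$

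*Proof.* Let $\rho_0,\dots,\rho_d$ divide $J$ into $d$ equal parts. Choose in $B$ one preimage of each vertex of the corresponding $d+1$ polygons of Lemma 6.1, and let $\beta$ be uniform on these points.

Write $p=\sum_k\zeta^kp_k(\rho)$. The mean of $|p|^2$ over the $l$th polygon is

$$\sum_k\rho_l^k|p_k(\rho_l)|^2\ge2^{-n}\sum_k|p_k(\rho_l)|^2 .$$

The absolute values of the coefficients of the $l$th Lagrange polynomial for the nodes $\rho_0,\dots,\rho_d$ add up to at most

$$\frac{2^d}{l!\,(d-l)!\,(|J|/d)^d}\le\Big(\frac{4e}{|J|}\Big)^d\le e^{Cn}.$$

Thus $1=\|p\|\le e^{Cn}\sum_{k,l}|p_k(\rho_l)|$, and the Cauchy–Schwarz inequality gives the first claim.

Since $n/2+2d\le n$, we have $|p|^2=\sum_{j,k=0}^nc_{jk}\zeta^j\bar\zeta^k$, where $(c_{jk})$ is Hermitian and $\sum|c_{jk}|\le1$. This matrix has operator norm at most one, which gives the second claim. ∎

### 6.2. Realization by loads.

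We use two classical facts about a compact set $E\subset\mathbb C$ with connected complement and nonempty interior [10, Chapters 5 and 6].

- *The Bernstein–Walsh theorem.* A function holomorphic near $E$ can be approximated on $E$ within $e^{-N}$ by polynomials of degree $O(N)$. These polynomials are bounded by $e^{O(N)}$ on any fixed bounded set.
- *Hilbert's lemniscate theorem.* For each neighborhood $U$ of $E$ there is a polynomial $f$ with $|f|>\max_E|f|$ outside $U$.

Let $R_0'$ be the closed $\frac14$-neighborhood of $R_0$. Let $E$ be the union of $R_0'$, $B'$, and the mirror image of $B'$ in the real axis. The first fact provides polynomials $\chi_N$, $N\geq1$, with

$$|\chi_N-\mathbf 1_{B'}|\le e^{-N}\ \text{ on }E,\qquad|\chi_N|\le e^{CN}\ \text{ on }R.\tag{6.2}$$

Apply the second fact to the union of $R_0$, $B$, and the mirror image of $B$, with $U$ the interior of $E$. A suitable multiple of a power of $ff^*$ is then a real polynomial $\varpi$ with

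$$|\varpi|\le1/2\ \text{ on }R_0\cup B,\qquad|\varpi|\ge2\ \text{ outside }E.\tag{6.3}$$

LEMMA 6.3. *For every $A\ge2$ there is $C_A$, depending only on $A$ and $\alpha^\pm$, with the following property. Put $\eta=e^{-An}$ and $\tau=e^{-C_An}$. Let $\beta$ be a probability measure on $B$, and let*

$$P=\operatorname{Re}\phi+\sum_{j=1}^r|h_j|^2,$$

*where $r\le An$ and $\phi,h_j$ are entire functions bounded by $e^{An}$ on $R$. Then there is a finite family $\Psi$ of real entire functions $\psi$, with $|\psi-\pi/4|\le1$ on $R$, such that*

$$\int G^+(\psi)\,d\beta\le1+\tau^2\Big(\int P\,d\beta+2\eta\Big)\qquad\forall\psi\in\Psi,\tag{6.4}$$

*and the average $\mu$ of the Dirac masses at the loads $\varphi_{e^{\mathrm i\psi}}$, $\psi\in\Psi$, satisfies*

$$T_\mu\ge\tau^2(P-2\eta)\ \text{ on }B',\qquad T_\mu>0\ \text{ on }D\setminus(\Gamma\cup B').\tag{6.5}$$

*Proof.* Constants may depend on $A$ and $\alpha^\pm$. By (4.2),

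$$G^\pm(\pi/4+w)=1+\ell^\pm(w)+2(\operatorname{Im}w)^2+O(|w|^3),\tag{6.6}$$

where $\ell^\pm(w)=\mp2\kappa\operatorname{Re}w-2(a^2-b^2)\operatorname{Im}w$. Write $\ell^+(w)=\operatorname{Re}(\lambda w)$, with $\lambda\ne0$.

*Step 1: localization.* For an entire function $f$, let $[f]=\chi_Nf+(\chi_Nf)^*$, which is real. Set

$$w_0=-\frac1{2\kappa}+\big[(\phi-1)/\lambda\big].$$

Let $w_1,\dots,w_k$, with $k=2r+2$, be the functions $[h_j]$ and $[\mathrm ih_j]$, followed by $\varpi^{N'}$ and $z\varpi^{N'}$. The integers $N,N'\ge n$ are chosen below. Define

$$P^\pm=\ell^\pm(w_0)+\sum_{j=1}^k(\operatorname{Im}w_j)^2 .$$

First omit the last two squares. By (6.2), what remains of $P^+$ equals $P+O(e^{Cn-N})$ on $B'$ and is at least $-e^{CN}$ on $R$. What remains of $P^\pm$ equals $\pm1+O(e^{Cn-N})$ on $R_0'\cap R$.

By (6.3), the sum of the last two squares is $O(4^{-N'})$ on $R_0\cup B$. On $\Omega\setminus E$ it is at least $c\,4^{N'}$, because $y\ge1$ there and $\operatorname{Im}(zw)=x\operatorname{Im}w+y\operatorname{Re}w$.

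Take for $N$ a large multiple of $n$, and then for $N'$ a large multiple of $N$. We obtain

$$\begin{gathered}|P^+-P|\le\eta\ \text{ on }B,\qquad P^+\ge P-\eta\ \text{ on }B',\\ P^+\ge\tfrac12\ \text{ on }\Omega\setminus B',\qquad P^-\le-\tfrac12\ \text{ on }D\setminus\Omega.\end{gathered}\tag{6.7}$$

All the $w_j$ are bounded by $e^{Cn}$ on $R$.

*Step 2: equalization.* For $j\ge1$, define real constants $c_j$ and $d_j$ by

$$2\kappa c_j=\int\ell^+(w_j)\,d\beta,\qquad2\kappa d_j=\int\Big(k(\operatorname{Im}w_j)^2-\sum_{i=1}^k(\operatorname{Im}w_i)^2\Big)d\beta .$$

They are bounded by $e^{Cn}$, and $\sum_jd_j=0$. Let $\Psi$ consist of the $2k$ functions

$$\psi=\frac\pi4+\theta\tau\sqrt{k/2}\,(w_j+c_j)+\tau^2(w_0+d_j),\qquad1\le j\le k,\quad\theta\in\{-1,1\}.$$

By (6.6), uniformly on $R$,

$$G^\pm(\psi)=1+\theta\tau\sqrt{k/2}\;\ell^\pm(w_j+c_j)+\tau^2\big(\ell^\pm(w_0)\mp2\kappa d_j+k(\operatorname{Im}w_j)^2\big)+O(\tau^3e^{Cn}).$$

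Choose $C_A$ so large that $|\psi-\pi/4|\le1$ on $R$ and the remainder is at most $\tau^2\eta$ in absolute value.

Integrate the expansion of $G^+(\psi)$ against $\beta$. By the choice of $c_j$ and $d_j$, the term of order $\tau$ vanishes and the coefficient of $\tau^2$ becomes $\int P^+\,d\beta$. With (6.7), this gives (6.4).

Averaging instead over $j$ and $\theta$ gives $|g_T(\mu)-1-\tau^2P^\pm|\le\tau^2\eta$ for $\pm y>0$. With (6.7) and $\eta<1/2$, this gives (6.5). ∎

### 6.3. Lower bound for the defect.

THEOREM 6.4. *In the setting of section* 4, *there are constants $\Lambda$ and $C$, depending only on $\alpha^\pm$, with the following property. For every $m\ge2$, and in each of the cases below, there is a finite set $\mathcal F$ of loads with*

$$\|\varphi\|_{\mathcal U}\le\Lambda\quad\text{and}\quad g_S(\varphi)=1\ \text{ on }\Gamma\qquad\forall\varphi\in\mathcal F,$$

*such that $\Omega$ is $m$-optimal and*

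(a) *$\delta(B)\ge e^{-C\sqrt m}$, for a set of centers $\mathcal T\supset D\setminus(\Gamma\cup B')$ that depends on $m$;*

(b) *$\delta(B)\ge e^{-C\sqrt{m\log m}}$, for $\mathcal T=D\setminus\Gamma$.*

*Proof.* Use the corresponding case of section 6.1. By (6.1) we can choose $n$ so that $\dim\mathcal P>m$, with $n=O(\sqrt m)$ in case (a) and $n=O(\sqrt{m\log m})$ in case (b). Set

$$\mathcal T=D\setminus\big(\Gamma\cup\{z\in B':P_0(z)<0\}\big).$$

In case (b) this is $D\setminus\Gamma$. In both cases $\mathcal T\cap B$ carries the measure $\beta$ of Lemma 6.2.

Let $A$ be a large absolute constant and $\eta=e^{-An}$. For $p\in\mathcal P$ with $\|p\|=1$, put

$$P_p=P_0-|p|^2+4\eta .$$

By Lemmas 6.1 and 6.2, $P_p-\operatorname{Re}(\phi+4\eta)\succeq0$, and this function is bounded by $e^{Cn}$ on $R$. For large $A$, therefore, $P_p$ satisfies the hypotheses of Lemma 6.3. We may also assume that $\int|p|^2d\beta\ge8\eta$, so that

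$$\int P_p\,d\beta\le-4\eta.\tag{6.8}$$

Since $\dim\mathcal P>m$, any set of at most $m$ points of $B'$ lies in the zero set of some $p$ of norm one. By compactness of the unit sphere there is a finite set $\mathcal P_0$ of elements of norm one such that, on any such set, $|p|^2\le\eta$ for some $p\in\mathcal P_0$.

We need one more load, to stabilize the interface. Since $G^+(\pi/2)=1-\kappa$, the real polynomial $\psi_s=\frac\pi2(\chi_N+\chi_N^*)$ satisfies

$$|e^{\mathrm i\psi_s}-1|\le\epsilon_0\ \text{ on }R_0,\qquad G^+(\psi_s)\le1-\kappa/2\ \text{ on }B\tag{6.9}$$

for some $N$ that depends only on $\alpha^\pm$.

Let $\mathcal F$ consist of $\varphi_{e^{\mathrm i\psi_s}}$ and of the loads that Lemma 6.3 associates with the functions $P_p$, $p\in\mathcal P_0$. These loads are bounded independently of $m$ and satisfy $g_S=1$. Hence $\mathcal M$ is the set of probability measures on $\mathcal F$.

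By (6.9), the Dirac mass at $\varphi_{e^{\mathrm i\psi_s}}$ satisfies condition (i) of Lemma 4.2. To check (ii), let $Z\subset\mathcal T$ have at most $m$ points, and choose $p\in\mathcal P_0$ with $|p|^2\le\eta$ on $Z\cap B'$. Then $P_p\ge3\eta$ on $Z\cap B'$. By (6.5), the measure associated with $P_p$ has $T_\mu>0$ on $Z$. So $\Omega$ is $m$-optimal.

On the other hand, (6.4), (6.8), and (6.9) give

$$\int\big(g_T(\varphi)-1\big)\,d\beta\le-\min(2\tau^2\eta,\kappa/2)\le-e^{-Cn}\qquad\forall\varphi\in\mathcal F .$$

Thus $\int T_\mu\,d\beta\le-e^{-Cn}$ for every $\mu\in\mathcal M$, and $\delta(B)\ge e^{-Cn}$. ∎

*Remark* 2. In Theorem 6.4 the geometry, the bound $\Lambda$, and the qualification constant $\sigma=|\Gamma_0|$ do not depend on $m$. Case (a) therefore matches Theorem 3.3 up to the constant in the exponent. When all centers are admissible, the largest possible defect on $B$ for such data is $\exp(-m^{1/2+o(1)})$. We do not know whether the factor $\sqrt{\log m}$ in case (b) can be removed.

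*Remark* 3. The loads in Theorem 5.2(a) form a finite subset of a space of dimension at most $n$. The lower bound concerns this general class. It does not settle the case, common in robust compliance [8], where the loads fill an ellipsoid and the bound $M$ is constant. Theorem 3.2(a) applies to that case under (CQ).
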